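\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}

\title{Random Graph Convolutional Networks with Max Aggregation\\ Have Exponentially Many Linear Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep ReLU network can have exponentially many linear regions, but fully connected ReLU and maxout networks have only polynomially many at standard initializations. We show that for graph neural networks the answer depends on the aggregation. Along a random line segment, a random graph convolutional network (GCN) has an expected number of regions that is at most linear in its depth $L$. If the normalized sum over the neighbors is replaced by the maximum, the same weights give at least $(c\log\Delta)^{L/2}$ regions with high probability, where $\Delta$ is the degree. This holds on quasirandom graphs, hence on almost every graph, at widths polylogarithmic in the size of the graph and logarithmic in the depth. On a fixed such graph the total number of regions is exponential in the number of neurons, so random parameters match the best ones up to a constant factor in the exponent. For wide networks we prove the same bounds on vertex-transitive expanders of large constant degree. The regions are created by over-smoothing.
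\end{abstract}

\section{Introduction}
A graph neural network (GNN) updates the feature of each node by aggregating the features of its neighbors. With ReLU activation it is piecewise linear, and the number of its linear regions is a standard measure of its expressivity. Chen, Wang and Xiong \cite{CWX} studied the maximum of this number for GCNs \cite{KW}, and concluded that deep GCNs are exponentially more expressive than shallow ones. They left open how many regions a multi-layer network has when its parameters are random, and what happens for other kinds of message passing. We show that the two questions are linked. The aggregation can decide whether a typical network gains exponentially from depth.

\paragraph{Maximum and Typical Numbers of Linear Regions}
Exponential lower bounds usually come from parameters designed to fold the input space \cite{Mont,Xiong,CWX}. Hanin and Rolnick \cite{HR1,HR2} showed that such parameters are exceptional. Under bounds on the gradients and on the densities of the biases, the expected number of regions of a ReLU network is polynomial in the number of neurons, and it is linear along a segment. Tseran and Mont\'ufar \cite{TM} proved polynomial bounds for maxout networks. It is therefore natural to expect that a GNN built from maxima and ReLUs also has few regions at initialization. This turns out to be false.

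\paragraph{Max Aggregation and Over-Smoothing}
The coordinatewise maximum is one of the three common aggregations, with the sum and the mean \cite{SAGE,GIN}. Repeated aggregation tends to make node features equal. This is called over-smoothing, and it is regarded as a loss of expressive power \cite{OS}. The maximum of $\Delta$ independent Gaussian variables fluctuates by only $(\log\Delta)^{-1/2}$, so a max layer brings the nodes closer by this factor. But the derivative of a maximum is the derivative at a single neighbor, and it is not averaged. Differences between nodes therefore become exponentially smaller than their own slopes. A piecewise linear function can behave in this way only if it has exponentially many pieces. The main difficulty is to show that the required near-independence survives at finite width, although the same graph is used in every layer.

\paragraph{Contributions} We use He initialization throughout.
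\begin{itemize}
\item On quasirandom graphs of degree $\Delta$, a max-aggregation network of depth $L$ has, with high probability, at least $(c\log\Delta)^{kL/2}$ regions on a random $k$-dimensional slice (Theorem~\ref{thm:main}). The dimension $k$ may be proportional to the width, and $L$ may be exponential in the width.
\item For wide networks the same bound holds on vertex-transitive expanders of large constant degree with small neighborhood overlaps (Theorem~\ref{thm:bounded}).
\item For the usual GCN with random biases, the expected number of regions on a random segment is at most linear in the number of neurons, on every graph (Proposition~\ref{prop:gcn}).
\item As consequences, a random max-aggregation network has the largest possible number of regions up to a graph-dependent factor in the exponent, no small shallow network computes it, and its ranking of any two nodes changes exponentially often along a segment.
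\end{itemize}

\section{Preliminary}
Let $G$ be an undirected graph on the nodes $1,\dots,D$ with adjacency matrix $A$. Let $B_i$ consist of $i$ and its neighbors. Put $M=\mathrm{diag}(\#B_i)$, $\hat A=M^{-1/2}(I+A)M^{-1/2}$ and $S=M^{-1}(I+A)$. The input is $X^{(0)}\in\R^{D\times N_0}$. The output of layer $l\le L$ is $X^{(l)}\in\R^{D\times N_l}$, with rows $x^{(l)}_i$. Its columns are called channels. We write $N=\min(N_0,\dots,N_L)$. With $\sigma$ the ReLU, the two layers that we compare are
\[
\text{GCN:}\quad x_i^{(l)}=\sigma\Big(\sum_{j\in B_i}\hat A_{ij}\,x_j^{(l-1)}W_l+b_l\Big),\qquad
\text{Max-GCN:}\quad x_i^{(l)}=\sigma\Big(\max_{j\in B_i}\,x_j^{(l-1)}W_l+b_l\Big).
\]
The maximum is taken in each channel separately. All entries of $\theta=(W_l,b_l)_{l\le L}$ are independent centered Gaussians. Those of $W_l$ have variance $2/N_{l-1}$ \cite{He}, and those of $b_l$ have variance $\sigma_b^2\ge0$.

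\begin{definition}[Activation Patterns and Linear Regions]
For each layer, node and channel, the activation pattern of an input records whether the argument of $\sigma$ is positive. If it is, the pattern of a Max-GCN also records the first $j$ that attains the maximum. A linear region is the interior, when non-empty, of the set of inputs with a given pattern. The number of linear regions of the network $\cN$ is denoted by $R_{\cN,\theta}$.

Let $Z_0,\dots,Z_k\in\R^{D\times N_0}$ have independent standard Gaussian entries, independent of $\theta$. The \emph{random $k$-slice} consists of the inputs $X(t)=Z_0+t_1Z_1+\dots+t_kZ_k$, with $t$ in the unit ball of $\R^k$. The number of linear regions that meet it is denoted by $R^{(k)}_{\cN,\theta}$.
\end{definition}

\begin{remark}\label{rem:affine}
Our lower bounds count regions on which $X^{(L)}$ is given by distinct affine functions of $t$. Regions that are invisible in the output do not contribute to them.
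\end{remark}

Counting all patterns gives the trivial bound
\begin{equation}\label{eq:trivial}
R^{(k)}_{\cN,\theta}\le R_{\cN,\theta}\le\big(1+\max_i\#B_i\big)^{D(N_1+\dots+N_L)}.
\end{equation}
The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are also absolute. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. The proofs are in the appendix.

\section{Number of Linear Regions for Random GCNs}
The following baseline is the argument of \cite{HR1} adapted to GCNs. It treats one neuron at a time, so weight sharing does not affect it.

\begin{proposition}\label{prop:gcn}
Let $\cN$ be a GCN on any graph, and let $\sigma_b>0$. Then
\[
\E\,R^{(1)}_{\cN,\theta}\le1+\frac{2D}{\sigma_b}\,(N_1+\dots+N_L).
\]
\end{proposition}

\section{Bounds of the Number of Linear Regions for Random Max-GCNs}
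Some assumption on $G$ is needed: on a complete graph, all nodes have the same feature after one layer. We use one condition for sparse graphs and one for dense graphs.

\begin{definition}[Quasirandom Graphs]
Let $s$ be a positive integer and $0<\eta<1$. The graph $G$ is \emph{$(s,\eta)$-quasirandom of degree $\Delta=\Delta_1+\Delta_2$} if one of the following holds.

(Q1) $\Delta_2=0$, $\Delta=\Delta_1$ is an integer, and for all $i\ne j$,
\[
\#B_i\le(1+\eta)\Delta,\qquad\#(B_i\setminus B_j)\ge\Delta,\qquad\sum_m\big|(S^s)_{im}-1/D\big|\le\eta .
\]

(Q2) There is $p\in[\eta^{1/20},1/2]$ such that, for every set $U$ of four nodes and every $U'\subseteq U$, the number of $i$ with $B_i\cap U=U'$ is within a factor $1\pm\eta$ of $p^{\#U'}(1-p)^{4-\#U'}D$. In this case $\Delta_1=\lfloor(1-\eta)p(1-p)D\rfloor$ and $\Delta_2=\lfloor(1-\eta)p^2D\rfloor$.
\end{definition}

\begin{theorem}\label{thm:main}
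There are absolute constants $c,C>0$ with the following property. Let $G$ be $(s,\eta)$-quasirandom of degree $\Delta\ge C$, where $\Delta^{-1/3}\le\eta\le(\log\Delta)^{-Cs}$. Let $\cN$ be an $L$-layer Max-GCN on $G$ with any $\sigma_b\ge0$ and
\[
N\ge\eta^{-3}\log(DL),
\]
and let $1\le k\le cN$. Then, with probability at least $1-e^{-\eta^3N}$,
\begin{equation}\label{eq:main}
R^{(k)}_{\cN,\theta}\ge(c\log\Delta)^{kL/2}\ge2^{kL}.
\end{equation}
\end{theorem}

The proof follows the shape of the set of node features through the layers. For a feature matrix $X$ with rows $x_i$ and mean row $\mu$, let
\[
\delta(X)^2=\frac1D\sum_i|x_i-\mu|^2,\qquad e_i=\frac{x_i-\mu}{\delta(X)},\qquad e_0=\frac{\mu}{|\mu|},
\]
with $e_0=0$ if $\mu=0$. Define a $D\times D$ matrix $H$ and vectors $u,r\in\R^D$ by
\[
H_{ij}=\langle e_i,e_j\rangle\ \ (i\ne j),\qquad H_{ii}=0,\qquad u_i=|e_i|^2-1,\qquad r_i=\langle e_0,e_i\rangle .
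\]
By construction,
\begin{equation}\label{eq:sums}
\sum_iu_i=\sum_ir_i=0,\qquad\sum_jH_{ij}=-|e_i|^2 .
\end{equation}
We call $X$ an \emph{$\varepsilon$-simplex} if $\delta(X)>0$ and $\|H\|_\infty,\|u\|_\infty,\|r\|_\infty\le\varepsilon$. Only individual entries are constrained, so this is possible at widths far below $D$. For a linear map $J$ from $\R^k$ to feature matrices, let
\[
\sep(X,J)=\min_{i\ne j}\ \min_{|\xi|=1}\ \dist\big((J\xi)_i-(J\xi)_j,\ \R(x_i-x_j)\big).
\]
We use this with $J$ the derivative of $X^{(l)}$ with respect to $t$. Theorem~\ref{thm:main} is deduced from four lemmas.

\begin{lemma}[Input]\label{lem:input}
Fix $|t|\le1$ and $k\le cN$, and let $J\xi=\sum_{a\ge1}\xi_aZ_a$. With probability at least $1-CD^2e^{-cN}$, we have $\delta(X(t))\le2\sqrt{N_0}$ and $\sep(X(t),J)\ge\sqrt{N_0}/2$. If $10/D\le\eta<1$, then $X(t)$ is an $\eta$-simplex with probability at least $1-CD^2e^{-c\eta^2N}$.
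\end{lemma}

\begin{lemma}[The Simplex Persists and Shrinks]\label{lem:simplex}
Under the assumptions of Theorem~\ref{thm:main}, let $X^{(0)}$ be a fixed $\eta$-simplex. With probability at least $1-e^{-2\eta^3N}$, for every $1\le l\le L$ the matrix $X^{(l)}$ is an $\eta^{2/3}$-simplex and
\begin{equation}\label{eq:shrink}
\frac{\delta(X^{(l)})^2}{N_l}\le\frac{C}{\log\Delta}\cdot\frac{\delta(X^{(l-1)})^2}{N_{l-1}} .
\end{equation}
\end{lemma}

\begin{lemma}[Derivatives Lose Only a Constant Factor]\label{lem:derivative}
Suppose that $\Delta\ge C$, $\#B_i\le2\Delta$ and $\#(B_i\setminus B_j)\ge\Delta/2$ for all $i\ne j$. Fix $k\le cN_l$, a $(\log\Delta)^{-2}$-simplex $X\in\R^{D\times N_{l-1}}$ and a linear map $J:\R^k\to\R^{D\times N_{l-1}}$. Almost surely the pattern of layer $l$ is constant near $X$. Let $X'$ be the output of the layer, and let $J'$ be the composition of its derivative at $X$ with $J$. With probability at least $1-D^2e^{-cN_l}$,
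\[
\frac{\sep(X',J')^2}{N_l}\ge c\,\frac{\sep(X,J)^2}{N_{l-1}} .
\]
\end{lemma}

Call $t$ \emph{$\Lambda$-good} if $X(t)$ lies in a linear region, its output $X^{(L)}$ is a $\frac12$-simplex, and the derivative $J$ of the output at $t$ satisfies $\sep(X^{(L)},J)\ge\Lambda\,\delta(X^{(L)})$.

\begin{lemma}[Counting]\label{lem:count}
Let $\Lambda>0$. If at least half of the unit ball, by volume, is $\Lambda$-good, then $R^{(k)}_{\cN,\theta}\ge\frac12(\Lambda/4)^k$.
\end{lemma}

\noindent\textbf{Outline for the proof of Theorem~\ref{thm:main}.}
By Lemmas~\ref{lem:simplex} and~\ref{lem:derivative}, each layer multiplies $\sep/\delta$ by at least $c\sqrt{\log\Delta}$. Lemma~\ref{lem:count} turns this into a count. Most of the work is in Lemma~\ref{lem:simplex}. A single layer can amplify $(H,u,r)$ by a power of $\log\Delta$, so a direct induction would need a width exponential in $L$. We instead expand the layer to first order around the regular simplex. Under (Q1), the linear term is triangular in $H$ and $(u,r)$, and each diagonal block applies one step of the random walk $S$. After $s$ layers the walk has mixed and \eqref{eq:sums} removes the old error. Under (Q2) two layers suffice.

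\paragraph{Graphs of Bounded Degree}
In Theorem~\ref{thm:main} the degree has to grow with $D$. For wide networks on symmetric graphs it need not.

\begin{theorem}\label{thm:bounded}
For every $\alpha\in(0,1/3]$ there is $\Delta_0$ with the following property. Let $G$ be vertex-transitive with $\#B_i=\Delta\ge\Delta_0$. Suppose that $\#(B_i\cap B_j)\le\Delta^{1-\alpha}$ for $i\ne j$, and that all eigenvalues of $S$ on $\one^\perp$ lie in $[-\Delta^{-\alpha},\Delta^{-\alpha}]$. Fix any $L$ and $\sigma_b\ge0$. Then \eqref{eq:main} holds for the Max-GCN on $G$ with probability tending to $1$ as $N\to\infty$, uniformly in $1\le k\le cN$.
\end{theorem}

\section{Expressivity Comparison}
In this section $G$ and $\cN$ satisfy the assumptions of Theorem~\ref{thm:main}. Each corollary holds with probability at least $1-e^{-\eta^3N}$.

\subsection{Random Parameters vs Best Parameters}
Take $k=\lfloor cN\rfloor$ in Theorem~\ref{thm:main} and compare with \eqref{eq:trivial}.
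\begin{corollary}\label{cor:total}
If $N_0=\dots=N_L=N$, then
\[
c\,NL\log\log\Delta\ \le\ \log R_{\cN,\theta}\ \le\ \max_{\theta'}\log R_{\cN,\theta'}\ \le\ DNL\log(2\Delta+1).
\]
\end{corollary}
For a fixed graph both sides have order $NL$, at every depth $L\le e^{\eta^3N}/D$.

\subsection{Deep Max-GCNs vs Shallow Networks}
A ReLU network with $L'$ hidden layers of at most $n$ neurons has at most $(n+1)^{L'}$ pieces on a line. With Remark~\ref{rem:affine}, this gives a depth separation that holds for most parameters.
\begin{corollary}
Every fully connected ReLU network or GCN that computes the same function as $\cN$, with $L'$ hidden layers of at most $n$ neurons, satisfies $n+1\ge(c\log\Delta)^{L/(2L')}$.
\end{corollary}

\subsection{Max-GCNs vs GCNs}
Let $\sigma_b=1$, let all widths equal $\lceil\eta^{-3}\log(DL)\rceil$, and give a GCN and a Max-GCN the same random parameters. On a random segment, the GCN has on average at most a graph-dependent multiple of $L\log(2L)$ regions. The Max-GCN has at least $2^L$. By \eqref{eq:shrink} its node differences are exponentially small, but a prediction that compares nodes does not depend on their scale.
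\begin{corollary}\label{cor:rank}
Give node $i$ the score $\langle w,x_i^{(L)}\rangle$, where $w$ is an independent standard Gaussian vector. For every $i\ne j$, the scores of $i$ and $j$ change order at least $(c\log\Delta)^{L/2}$ times along the random $1$-slice, on average over $w$.
\end{corollary}

\section{Examples}
\paragraph{Random Graphs}
\begin{proposition}\label{prop:er}
For every $\alpha\in(0,1)$ there is $K$ such that the following holds for $D^{\alpha-1}\le p\le1/2$. With probability tending to $1$ as $D\to\infty$, the Erd\H os--R\'enyi graph $G(D,p)$ satisfies the assumptions of Theorem~\ref{thm:main} with $\Delta=(1+o(1))pD$ and $\eta^{-3}\le(\log D)^K$.
\end{proposition}
Take $p=1/2$. On almost every graph, a width of $(\log D)^K\log(DL)$ then suffices for $(c\log D)^{L/2}$ regions on a segment.

\paragraph{Ramanujan Graphs}
Theorem~\ref{thm:bounded} applies with $\alpha=1/3$ to the non-bipartite Ramanujan graphs of \cite{LPS} that have large fixed degree and girth at least $5$. They are Cayley graphs with $\#(B_i\cap B_j)\le2$, and the nontrivial eigenvalues of $S$ are $O(\Delta^{-1/2})$.

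\section{Related Work}
\paragraph{Linear Regions}
Maximal numbers of regions of GNNs are studied in \cite{Bodnar,CWX}, and by Pham and Garg \cite{PG}, who also compare aggregations. For random networks, polynomial bounds or asymptotic formulas are given in \cite{HR1,HR2,TM,Goujon,OH}. The closest result is that of \cite{TM}. It requires the competing arguments of a maximum to have biases with a joint density. In a Max-GCN they have the same bias, which cancels when they are compared. Milkert, Hyde and Laine \cite{Milkert} obtain exponentially many regions at initialization through a special parameterization.

\paragraph{Chaos in Random Networks}
Exponential growth of length in wide networks with saturating activations and large weights was found in \cite{Poole,Raghu}, and \cite{Raghu} relates length to the number of regions. Epping et al.\ \cite{Epping} describe such a chaotic phase for GCNs, in which over-smoothing is absent. Yang et al.\ \cite{Yang} show in mean field theory that batch normalization makes gradients explode. Our mechanism is related to theirs, since the maximum commutes with shifts and positive scalings, and so acts as if the features had been normalized across the nodes. Our networks contain no normalization, and Theorem~\ref{thm:main} holds at finite width. The proofs use a Gaussian derivative bound of Anderson, Hall and Titterington in the form given by Fang and Koike \cite{FK}, and the small-ball method \cite{KM}.

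\paragraph{WL Tests}
Xu et al.\ \cite{GIN} rank the maximum below the mean and the sum by the ability to distinguish multisets. By the typical number of linear regions, the maximum is exponentially ahead of the normalized sum on the graphs considered here.

\section{Discussion}
With max aggregation, an exponential number of linear regions is the typical behavior of a deep GNN on quasirandom graphs. The results are asymptotic in the degree, and we have not optimized the constants. They concern networks at initialization and inputs whose node features are nearly equidistant.

Three questions remain. 1) We do not prove that the base $\sqrt{\log\Delta}$ in \eqref{eq:main} has the right order. 2) In Theorem~\ref{thm:bounded} the width tends to infinity at fixed depth. It is open whether a width logarithmic in $L$ suffices at bounded degree, and whether vertex-transitivity can be dropped. 3) A separate weight for the central node, or a skip connection, changes the rate of smoothing. Our proofs do not cover these architectures.

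\appendix
\section{Proof of the Number of Linear Regions for Random GCNs}
\begin{proof}[Proof of Proposition~\ref{prop:gcn}]
A dot denotes the derivative in $t\in[-1,1]$. Let $h_i(t)$ be row $i$ of $\hat AX^{(l-1)}$. A neuron of layer $l$ at node $i$ has pre-activation $\langle w,h_i\rangle+b$. Given the earlier layers, the symmetry $(w,b)\mapsto(-w,-b)$ gives
\[
\E\big[\langle w,\dot h_i\rangle^2;\ \langle w,h_i\rangle+b>0\big]=|\dot h_i|^2/N_{l-1}.
\]
Since $\hat A$ has operator norm $1$, induction gives $\E|\dot X^{(l)}|^2\le DN_l$. By Cauchy--Schwarz, the sum of $\E|\langle w,\dot h_i\rangle|$ over the neurons of layer $l$ is at most $\sqrt2DN_l$.

The integral over $b\in\R$ of the number of solutions of $\langle w,h_i(t)\rangle=-b$ equals $\int_{-1}^1|\langle w,\dot h_i\rangle|\,dt$. The bias $b$ is independent of $w$ and $h_i$, and its density is at most $(\sqrt{2\pi}\sigma_b)^{-1}$. So the expected total number of zeros of the pre-activations of layer $l$ is at most $2DN_l/\sigma_b$. The pattern is constant between consecutive zeros.
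\end{proof}

\section{Proof of the Bounds for Random Max-GCNs}
Throughout, $\Delta$ is large and $\ell=\log\Delta$. The letter $P$ denotes a power of $\ell$ with an absolute exponent, which may change from line to line. The letter $g$ denotes independent standard Gaussian variables, and $\bar\Phi$ is their upper tail. For a vector $y$ and a set $T$ of indices, $M_T(y)=\max_{j\in T}y_j$. Define $\tau$ and $z_0$ by
\[
\Delta\bar\Phi(\tau)=1/100,\qquad\Delta\bar\Phi(z_0)=\ell^3 .
\]
Both have order $\sqrt\ell$. We use the classical bound $\mathrm{Var}\,M_T(g)\le C/\ell$ for $\#T=\Delta$ \cite{Pick}. The inequalities of Bernstein and Slepian, the VC uniform law of large numbers and the random matrix bounds that we use are in \cite{Ver}.

\paragraph{One channel}
Let $X$ be the input of layer $l$, and put $\delta=\delta(X)$ and $\varsigma^2=2/N_{l-1}$. A channel has weights $\varsigma w$, with $w$ standard Gaussian, and a bias $b$. Put $y_j=\langle w,e_j\rangle$ for $j\ge1$. Write $\varsigma\langle w,\mu\rangle+b=\varsigma\delta vy_0$, where $v\ge0$ is deterministic and $y_0$ is standard Gaussian. If $v=0$, take $y_0$ independent of everything else. The output of the channel at node $i$ is
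\begin{equation}\label{eq:channel}
\varsigma\delta\,\sigma\big(vy_0+M_{B_i}(y)\big).
\end{equation}
The vector $y=(y_1,\dots,y_D)$ has covariance $I+\mathrm{diag}(u)+H$, and $\Cov(y_0,y_j)=\kappa r_j$ for some $\kappa\in[0,1]$. Given $X$, the channels are independent and identically distributed. All estimates below are uniform in $v$ and $\kappa$.

\subsection{Two Gaussian Estimates}
An orthant is a set $\{y:y_j\le z_j\text{ for all }j\}$ with $z_j\in(-\infty,\infty]$. Call $f:\R^n\to\R$ \emph{$K$-admissible} if it is $K$-Lipschitz for $\|\cdot\|_\infty$ and is an integral of indicators of orthants against a signed measure of total variation at most $K$. Put $f_h(x)=\E f(x+\sqrt h\,g)$. For $3\le n\le2\Delta$ and $1\le d\le4$,
\begin{equation}\label{eq:FK}
\sup_x\sum_{j_1,\dots,j_d}|\partial_{j_1}\cdots\partial_{j_d}f_h(x)|\le CK(\ell/h)^{d/2}.
\end{equation}
For the indicator of one orthant, with $K=1$, this is \cite[Lemma 2.3]{FK}. The general case follows by integration.

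\begin{lemma}\label{lem:expand}
Let $3\le n\le2\Delta$ and let $f:\R^n\to\R$ be $K$-admissible. Let $y$ be Gaussian with mean $m$ and possibly singular covariance $I+E$, where $\|m\|_\infty,\|E\|_\infty\le\varepsilon\le1/2$. Put $\mathcal D=\sum_jm_j\partial_j+\frac12\sum_{j,j'}E_{jj'}\partial_j\partial_{j'}$. Then
\[
\E f(y)=f_1(0)+\mathcal Df_1(0)+O\big(K\ell^2\varepsilon^2\log(1/\varepsilon)\big).
\]
\end{lemma}
\begin{proof}
Let $a_\lambda=\lambda m+\sqrt\lambda\,(y-m)$ and $\Psi(\lambda)=\E f(a_\lambda+\sqrt{1-\lambda}\,g)$. The argument of $f$ has mean $\lambda m$ and covariance $I+\lambda E$, which is nonsingular for $\lambda<1$. Differentiating its density gives $\Psi^{(d)}(\lambda)=\E\,\mathcal D^df_{1-\lambda}(a_\lambda)$. By \eqref{eq:FK},
\[
|\Psi'(0)|\le CK\ell\varepsilon,\qquad|\Psi''(\lambda)|\le CK\ell^2\varepsilon^2(1-\lambda)^{-2}.
\]
Taylor's formula with integral remainder gives
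\[
\Psi(1-h)=\Psi(0)+(1-h)\Psi'(0)+O\big(K\ell^2\varepsilon^2\log(1/h)\big).
\]
The Lipschitz property gives $|\Psi(1)-\Psi(1-h)|\le CK\sqrt{h\ell}$. Take $h=\varepsilon^4$.
\end{proof}

\begin{lemma}\label{lem:trim}
Let $y$ be centered Gaussian with covariance $I+E$, where $\|E\|_\infty\le\ell^{-4}$. Let $\eta\ge1/\Delta$, and let $T\subseteq B$ satisfy $\#T\ge\Delta/2$ and $\#(B\setminus T)\le4\eta\Delta$. Then $\PP(M_B(y)\ne M_T(y))\le P\eta$.
\end{lemma}
\begin{proof}
Put $\varepsilon=\ell^{-4}$. A union bound gives $\PP(M_{B\setminus T}(y)>z_0)\le8\eta\Delta\bar\Phi(z_0)\le P\eta$. All correlations are at most $2\varepsilon$, so Slepian's inequality gives
\begin{align*}
\PP(M_T(y)\le z_0)&\le\PP\big(\sqrt{2\varepsilon}\,g_0+\sqrt{1-2\varepsilon}\,M_T(g)\le(1+\varepsilon)z_0\big)\\
&\le\bar\Phi(\ell)+\big(1-\bar\Phi(z_0+C/\ell)\big)^{\Delta/2}\le\bar\Phi(\ell)+e^{-\ell^3/4}\le\eta.\qedhere
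\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:simplex}}
Put $\varepsilon=\eta^{2/3}$, and note that $1/D\le\eta^3$. In Steps 1--3, $X$ is a fixed $\varepsilon$-simplex and $X'$ is its image under layer $l$.

\paragraph{Step 1: Normalization.}
For $i\ne j$ choose \emph{blocks} $T_1\subseteq B_i\setminus B_j$, $T_2\subseteq B_j\setminus B_i$ and $T_3\subseteq B_i\cap B_j$ of sizes $\Delta_1,\Delta_1,\Delta_2$. Put $T=T_1\cup T_3$ and $T'=T_2\cup T_3$. Under either (Q1) or (Q2) the blocks exist, $\Delta_1\ge\Delta/2$ and $\#B_i\le(1+4\eta)\Delta$. Let $[z]$ be $z$ clipped to the interval $[-\ell,\ell]$. Define
\[
\psi(x)=\E\,\sigma(vx+[M_T(g)]),\qquad F(x,z)=\sigma(vx+z)-\psi(x).
\]
With $F_T=F(g_0,[M_T(g)])$, define $\omega,\beta>0$ and $\chi$ by
\[
\omega^2=\E\,\psi(g_0)^2,\qquad\beta^2=\tfrac12\E(F_T-F_{T'})^2,\qquad\chi\beta^2=\E F_TF_{T'} .
\]
These numbers do not depend on $i,j$, and
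\begin{equation}\label{eq:beta}
c/\ell\le\beta^2\le C/\ell,\qquad\omega\ge c(1+v).
\end{equation}
Indeed, $\chi\ge0$ because $F_T$ and $F_{T'}$ are independent and identically distributed given $g_0$ and the coordinates in $T_3$. Hence $\beta^2\le(1+\chi)\beta^2=\E F_T^2\le\mathrm{Var}\,M_T(g)$. With probability at least $c$ we have $g_0>0$, $M_{T_1}(g)>\tau+1/\tau$ and $0<M_{T'}(g)\le\tau$. Then $F_T-F_{T'}\ge1/\tau$, which bounds $\beta$ from below. Finally, $\psi(x)\ge vx+1$ for $x\ge0$ by Jensen's inequality.

In each channel put $\phi_0=\psi(y_0)/\omega$ and $\phi_i=F(y_0,M_{B_i}(y))/\beta$. Regard $\phi_0,\dots,\phi_D$ as vectors indexed by the channels, with the inner product $(\cdot,\cdot)$ that averages over the channels. By \eqref{eq:channel}, $x_i'=\varsigma\delta(\omega\phi_0+\beta\phi_i)$. Define $\Xi$ by
\[
(\phi_i,\phi_j)=\chi+\one_{i=j}+\Xi_{ij},\qquad(\phi_0,\phi_i)=\Xi_{0i},\qquad(\phi_0,\phi_0)=1+\Xi_{00}\qquad(i,j\ge1).
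\]

\paragraph{Step 2: Expansion.}
We have $0\le\psi(x)\le v|x|+\ell$ and $|F(x,z)|\le|z|+\ell$. By \eqref{eq:beta}, the coordinates of the $\phi$'s have sub-Gaussian norm at most $P$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\|\Xi-\E\,\Xi\|_\infty\le\eta
\end{equation}
except with probability $2(D+1)^2e^{-\eta^2N/P}$. By the assumptions on $\eta$ and $N$, this is at most $e^{-2\eta^3N}/L$. From now on assume \eqref{eq:bern}.

Clearly $\E\,\Xi_{00}=0$. In the other expectations, clip the maxima, replace $B_i,B_j$ by $T,T'$, and restrict to $|y_0|\le\ell$. By Gaussian tail bounds and Lemma~\ref{lem:trim}, the error is $O(P\eta)$. Now condition on $y_0=x$. Then $y$ has mean $\kappa xr$ and covariance $I+\mathrm{diag}(u)+H-\kappa^2rr^\top$. Moreover,
\[
F(x,[M_T(y)])=F(x,\ell)-\int_{-\ell}^{\ell}\one_{M_T(y)\le z}\,\partial_zF(x,z)\,dz .
\]
Intersections of orthants are orthants, so this function, and any product of two such functions, is $P$-admissible. Apply Lemma~\ref{lem:expand} with $2\ell\varepsilon$ in place of $\varepsilon$, and integrate over $x$.

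The terms of order zero are the values subtracted in the definition of $\Xi$, up to $O(P\eta)$. The remainder and the term $rr^\top$ contribute $O(P\varepsilon^2)=O(P\eta)$. The coefficients of the first-order term are invariant under permutations within the blocks, and their absolute values sum to at most $P$ by \eqref{eq:FK}. We conclude:
\begin{quote}
$(*)$ Up to $O(P\eta)$, each of $\Xi_{ij},\Xi_{ii},\Xi_{0i}$ is a linear combination of the averages of $u$ and $r$ over the non-empty blocks and the averages of $H$ over products of two such blocks. The coefficients are $O(P)$ and do not depend on $i,j$. For $\Xi_{ii}$ and $\Xi_{0i}$, only $T_1$ and $T_3$ occur.
\end{quote}
In particular $\|\Xi\|_\infty\le P\varepsilon$.

\paragraph{Step 3: Centering.}
Let $\bar\phi=\avg_i\phi_i$, $\bar\Xi_i=\avg_j\Xi_{ij}$ and $\bar\Xi=\avg_i\bar\Xi_i$, where the averages run over the nodes. Then
\[
(\phi_i-\bar\phi,\phi_j-\bar\phi)=\one_{i=j}-1/D+\Xi_{ij}-\bar\Xi_i-\bar\Xi_j+\bar\Xi .
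\]
So $\gamma^2:=\avg_i(\phi_i-\bar\phi,\phi_i-\bar\phi)$ lies in $[1/2,2]$, and $\delta(X')^2/N_l=2\beta^2\gamma^2\delta^2/N_{l-1}$. With \eqref{eq:beta}, this proves \eqref{eq:shrink}.

The mean row of $X'$ is a positive multiple of $\phi_0+(\beta/\omega)\bar\phi$. This vector has squared norm at least $1/2$, because $\beta/\omega\le C$ and $\|\Xi\|_\infty\le P\varepsilon$. Hence, for some $\gamma'\in(0,2]$ and all $i\ne j$,
\begin{equation}\label{eq:new}
\begin{aligned}
H'_{ij}&=\gamma^{-2}\big(\Xi_{ij}-\bar\Xi_i-\bar\Xi_j+\bar\Xi-1/D\big),\\
u'_i&=\gamma^{-2}\big(\Xi_{ii}-2\bar\Xi_i\big)+\text{const},\qquad r'_i=\gamma'\big(\Xi_{0i}+(\beta/\omega)\bar\Xi_i\big)+\text{const}.
\end{aligned}
\end{equation}
The constants do not depend on $i$, and are determined by \eqref{eq:sums}.

Write $H_l,u_l,r_l$ for the data of $X^{(l)}$. It remains to show that if $X^{(0)},\dots,X^{(l-1)}$ are $\varepsilon$-simplices and \eqref{eq:bern} holds in layers $1,\dots,l$, then $X^{(l)}$ is an $\varepsilon$-simplex. A union bound over the first layer in which \eqref{eq:bern} fails then proves the lemma.

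\paragraph{Step 4: The case (Q1).}
Here $T_3=\varnothing$. For $i\ne j$, the smoothed function $f_1$ in Lemma~\ref{lem:expand} is the product of a function of the coordinates in $T_1$ and a function of those in $T_2$. Both factors vanish at the origin, by the definition of $\psi$. So only the mixed second derivatives survive, and only the average of $H$ over $T_1\times T_2$ occurs in $\Xi_{ij}$. Replacing $T_1,T_2$ by $B_i,B_j$ changes each average by $O(\eta)$. Thus
\[
\Xi_{ij}=a\,(SHS^\top)_{ij}+O(P\eta)\quad(i\ne j),\qquad|a|\le P.
\]
The column sums of $S$ are $1+O(\eta)$, so \eqref{eq:sums} gives $\bar\Xi_i=O(P\eta)$. Now fix a sufficiently large power $P\ge4$ of $\ell$. By $(*)$ and \eqref{eq:new},
\begin{align}
H_l&=a_l\,SH_{l-1}S^\top+E_l,&\|E_l\|_\infty&\le P\eta,\label{eq:recH}\\
(u_l\ r_l)&=S\,(u_{l-1}\ r_{l-1})\,A_l+\one c_l^\top+E_l',&\|E'_l\|_\infty&\le P(\|H_{l-1}\|_\infty+\eta),\label{eq:recu}
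\end{align}
where $|a_l|\le P$, $c_l\in\R^2$, and $A_l$ is a $2\times2$ matrix with $\|A_l\|_\infty\le P$. The same relations hold in all earlier layers.

Iterate \eqref{eq:recH} over the last $\min(l,s)$ layers. If $l\le s$, use $\|H_0\|_\infty\le\eta$. Otherwise (Q1) and \eqref{eq:sums} give $\|S^sH_{l-s}\|_\infty\le\eta\varepsilon+2/D\le3\eta$. Since $S$ is stochastic, in both cases
\[
\|H_l\|_\infty\le(s+3)P^s\eta\le P^{2s}\eta .
\]
This bound also holds in the earlier layers.

For a $D\times2$ matrix, let $\mathrm{osc}$ be the largest difference between two entries of one column. This seminorm vanishes on $\one c_l^\top$, is not increased by $S$, and is multiplied by at most $2P$ under $A_l$. We have $\mathrm{osc}(u_0\ r_0)\le2\eta$. If $l>s$, then (Q1) gives $\mathrm{osc}\big(S^s(u_{l-s}\ r_{l-s})\big)\le2\eta$. Iterating \eqref{eq:recu} in the same way gives
\[
\mathrm{osc}(u_l\ r_l)\le(2P)^s\big(2+4sP^{2s+1}\big)\eta\le P^{7s}\eta .
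\]
As $u_l$ and $r_l$ have sum zero, this bounds their entries. Finally, $P^{7s}\eta\le\eta^{2/3}$ if the constant $C$ in Theorem~\ref{thm:main} is large enough.

\paragraph{Step 5: The case (Q2).}
Let $Y_{ij}$ be the largest absolute value among the averages of $u$ and $r$ over $B_i\setminus B_j$, $B_j\setminus B_i$ and $B_i\cap B_j$, and the averages of $H$ over products of two of these sets. Each block fills all but a fraction $O(\eta)$ of the corresponding set. So $(*)$ gives
\[
|\Xi_{ij}|,\ |\Xi_{ii}|,\ |\Xi_{0i}|\le P(Y_{ij}+\eta)\qquad(i\ne j).
\]
Let $\rho(X)$ be the largest of the mean absolute entries of $H$, $u$ and $r$. We claim that
\begin{equation}\label{eq:Y}
\max_{i\ne j}Y_{ij}\le Cp^{-4}\rho(X),\qquad\avg_{i\ne j}Y_{ij}\le C\eta .
\end{equation}
The first bound holds because each of the three sets has at least $p^2D/2$ elements.

For the second, let $U_{ij},U'_{ij}$ be two of the three sets, possibly equal, with nominal densities $q,q'\in\{p(1-p),p^2\}$. Put
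\[
\zeta_{mn}(i,j)=\frac{\one\{m\in U_{ij},\,n\in U'_{ij}\}}{qq'}-1 .
\]
The condition $m\in U_{ij}$ prescribes whether $m\in B_i$ and whether $m\in B_j$. If $m,n,m',n'$ are distinct, then (Q2), applied separately to $i$ and to $j$, shows that the average of $\zeta_{mn}\zeta_{m'n'}$ over all $D^2$ pairs $(i,j)$ is $O(\eta)$. The other quadruples form a fraction $O(1/D)$, and for them $|\zeta_{mn}\zeta_{m'n'}|\le p^{-8}\le\eta D$. Hence
\[
\avg_{i,j}\big(\avg_{m,n}H_{mn}\zeta_{mn}(i,j)\big)^2\le C\eta\varepsilon^2\le C\eta^2 .
\]
For $i\ne j$, the average of $H$ over $U_{ij}\times U'_{ij}$ is $(1+O(\eta))\big(\avg_{m,n}H_{mn}\zeta_{mn}(i,j)-1/D\big)$, by \eqref{eq:sums}. The same argument with single nodes in place of pairs treats $u$ and $r$. This proves \eqref{eq:Y}.

By \eqref{eq:new} and the second bound in \eqref{eq:Y}, $\rho(X')\le P\eta$ whenever $X$ is an $\varepsilon$-simplex and \eqref{eq:bern} holds. Also $\rho(X^{(0)})\le\eta$. Thus $\rho(X^{(l-1)})\le P\eta$, with $P$ independent of $l$. By \eqref{eq:new} and the first bound in \eqref{eq:Y}, the entries of $H_l,u_l,r_l$ are at most $Pp^{-4}\eta\le P\eta^{4/5}\le\eta^{2/3}$ in absolute value. \qed

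\subsection{Proof of Lemma~\ref{lem:derivative}}
The variables $y_j-y_{j'}$, for $j\ne j'$, and $vy_0+y_j$ have positive variance. Almost surely none of them vanishes in any channel, so the pattern is constant near $X$.

Let $\lambda=\sep(X,J)$, which we may assume to be positive. Fix $i\ne i'$, a unit vector $\xi\in\R^k$ and $a\in\R$. Let $V(\xi,a)$ be the entry in a given channel of
\begin{equation}\label{eq:vector}
(J'\xi)_i-(J'\xi)_{i'}-a(x'_i-x'_{i'}).
\end{equation}
We first show that, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:smallball}
\PP\big(|V(\xi,a)|\ge c_1\varsigma\lambda\big)\ge c_1 .
\end{equation}

Let $Q=(\tau,\tau+1/\tau)^2$. For $j\in B_i\setminus B_{i'}$ and $j'\in B_{i'}\setminus B_i$, let $\mathcal E_{jj'}$ be the event that
\[
(y_j,y_{j'})\in Q,\qquad y_0>0,\qquad y_m\le\tau\ \text{ for all other }m\in B_i\cup B_{i'} .
\]
These events are disjoint, and there are at least $\Delta^2/4$ of them. On $\mathcal E_{jj'}$ the maxima at $i$ and $i'$ are attained at $j$ and $j'$, and both ReLUs are active. The bias cancels, so
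\[
V(\xi,a)=\varsigma\langle w,q\rangle,\qquad q=(J\xi)_j-(J\xi)_{j'}-a(x_j-x_{j'}).
\]
Write $q=a_1e_j+a_2e_{j'}+q^\perp$, with $q^\perp$ orthogonal to $e_j$ and $e_{j'}$. By the definition of $\lambda$,
\[
\lambda\le|q-a_1(e_j-e_{j'})|\le2|a_1+a_2|+|q^\perp| .
\]

Condition on $(y_j,y_{j'})=(z,z')\in Q$. Every other $y_m$, including $y_0$, has conditional mean $O(\tau\ell^{-2})$ and variance $1+O(\ell^{-2})$. So $y_m>\tau$ has probability at most $2\bar\Phi(\tau)$, and $y_0>0$ has probability at least $0.4$. By a union bound over at most $4\Delta$ nodes, $\mathcal E_{jj'}$ has conditional probability at least $1/4$.

Under the same conditioning, $\langle w,q\rangle$ is Gaussian with mean $a_1z+a_2z'$ and variance $|q^\perp|^2$. By the central symmetry of $Q$, we have $|a_1z+a_2z'|\ge\tau|a_1+a_2|\ge2|a_1+a_2|$ on at least half of $Q$. There the conditional second moment of $\langle w,q\rangle$ is at least $\lambda^2/2$. Every nonzero Gaussian variable $Z$, centered or not, satisfies $\PP(Z^2\le c\,\E Z^2)\le1/8$. So on this half of $Q$, with conditional probability at least $1/8$, the event $\mathcal E_{jj'}$ occurs and $|\langle w,q\rangle|\ge c\lambda$.

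On $Q$ the density of $(y_j,y_{j'})$ is at least $ce^{-\tau^2}\ge c\tau^2\bar\Phi(\tau)^2$. Hence this half of $Q$ has probability at least $c/\Delta^2$. Summing over $j,j'$ proves \eqref{eq:smallball}.

Now $V(\xi,a)=\langle Y,(\xi,a)\rangle$ for a random vector $Y\in\R^{k+1}$, and the channels give independent copies of $Y$. The sets $\{Y:|\langle Y,(\xi,a)\rangle|\ge c_1\varsigma\lambda\}$ are unions of two half-spaces, so they form a class of VC dimension at most $Ck$. Since $k\le cN_l$, the uniform law of large numbers shows that, with probability at least $1-e^{-cN_l}$, all their frequencies are within $c_1/2$ of their probabilities. Then for every unit $\xi$ and every $a$, the vector \eqref{eq:vector} has squared norm at least
\[
\tfrac12c_1N_l\,(c_1\varsigma\lambda)^2=c_1^3\lambda^2N_l/N_{l-1}.
\]
A union bound over $i,i'$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
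\begin{proof}[Proof of Lemma~\ref{lem:input}]
The entries of $X(t)$ are independent centered Gaussians of variance $1+|t|^2\le2$, so Bernstein's inequality gives the bound on $\delta$. It also shows that, with the stated probability, all the numbers $\langle x_i-\mu,x_j-\mu\rangle/((1+|t|^2)N_0)$ are within $\eta/10$ of $\one_{i=j}-1/D$. This bounds $H$ and $u$. The mean $\mu$ is independent of the centered rows, so $\langle e_0,x_i-\mu\rangle$ is a centered Gaussian of variance at most $2$. This bounds $r$.

For $i\ne j$, consider the $N_0\times(k+1)$ matrix with columns $(Z_m)_i-(Z_m)_j$, $0\le m\le k$. Its entries are independent Gaussians of variance $2$. If $k+1\le N_0/16$, its least singular value is at least $\sqrt{N_0/2}$ with probability at least $1-e^{-N_0/32}$. The vector $(J\xi)_i-(J\xi)_j-a(x_i-x_j)$ is the image of $(-a,\xi-at)$ under this matrix, and $|(-a,\xi-at)|\ge|\xi|/\sqrt2$.
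\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $h(t)=x_1^{(L)}-x_2^{(L)}$ and $\delta(t)=\delta(X^{(L)})$ at the input $X(t)$. At a good point, $|h(t)|\le2\delta(t)$. Suppose that $h$ agrees with the same affine map near two good points $t\ne t'$. Applying the lower bound on $\sep$ at each of the two points gives
\[
\Lambda\,|t-t'|\max(\delta(t),\delta(t'))\le|h(t)-h(t')|\le4\max(\delta(t),\delta(t')).
\]
So the good points belonging to one affine map lie in a ball of radius $4/\Lambda$. Comparing volumes shows that at least $\frac12(\Lambda/4)^k$ distinct affine maps occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$. Apply Lemmas~\ref{lem:input} and~\ref{lem:simplex}. Apply Lemma~\ref{lem:derivative} to each layer, conditionally on the earlier ones. Initially $\sep/\delta\ge1/4$, and each layer multiplies this ratio by at least $\sqrt{c_2\ell}$, with $c_2>0$ absolute. So $t$ is $\Lambda$-good for $\Lambda=\frac14(c_2\ell)^{L/2}$, except with probability at most
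\[
CD^2e^{-c\eta^2N}+e^{-2\eta^3N}+LD^2e^{-cN}\le\tfrac12e^{-\eta^3N}.
\]
By Fubini's theorem and Markov's inequality, half of the unit ball is $\Lambda$-good with probability at least $1-e^{-\eta^3N}$. Lemma~\ref{lem:count} gives
\[
R^{(k)}_{\cN,\theta}\ge\tfrac12\,16^{-k}(c_2\ell)^{kL/2}\ge(c_2\ell/1024)^{kL/2}.
\]
For large $\Delta$ we have $c_2\ell/1024\ge4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}
Put $\eta=\Delta^{-\alpha}$, $\nu=\eta^{1/2}$ and $q=16/\alpha$. By the law of large numbers and induction on $l$, the Gram matrices $X^{(l)}X^{(l)\top}/N_l$ converge in probability to deterministic limits. The convergence is uniform in $t$ and $k$, since their law depends only on $|t|\in[0,1]$. The limits are invariant under the automorphisms of $G$. Hence $u=r=0$ in the limit, and all rows of $H$ have the same $q$-norm, which we denote by $\|H\|_q$.

We show by induction that the limits satisfy $\delta>0$, $\|H\|_q\le\nu$ and \eqref{eq:shrink}. Their mean rows are nonzero. By continuity, with probability tending to $1$ every $X^{(l)}$ is then a $2\nu$-simplex and satisfies \eqref{eq:shrink} with a larger constant. This replaces Lemma~\ref{lem:simplex}, and the rest of the proof of Theorem~\ref{thm:main} is unchanged.

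At the input, $H_{ij}=-1/(D-1)$ for $i\ne j$, so $\|H\|_q\le\nu$. For the inductive step use \eqref{eq:channel}, where now $y$ has covariance $I+H$ and is independent of $y_0$. Let
\[
K_{ij}=\E\,\Cov\big(\sigma(vy_0+M_{B_i}(y)),\ \sigma(vy_0+M_{B_j}(y))\ \big|\ y_0\big).
\]
By transitivity, the conditional means are the same at all nodes, and all rows of $K$ have the same average $\bar K$. So the next limiting Gram matrix of the centered rows is $\varsigma^2\delta^2(K-\bar K\one\one^\top)$.

\paragraph{Step 1: The law of two maxima.}
Let $T,T'$ be disjoint sets with sizes in $[\Delta/2,\Delta]$. Let $y$ be any centered Gaussian vector with unit variances and correlations in $[-\nu,\nu]$. We claim that the joint law of $M_T(y)$, $M_{T'}(y)$ and the two maximizing indices is within total variation distance $P\sqrt\nu$ of the same law for $g$. The proof also applies to a single set.

The density of this law at indices $m,n$ and values $z,z'$ is the density of $(y_m,y_n)$ at $(z,z')$, times the conditional probability of an orthant. For $g$, the probability that the values do not both lie in $[z_0,\ell]$ is at most $\nu$. When they do, the first factor is $1+O(P\nu)$ times its value for $g$. Also, the remaining coordinates have conditional means $O(\ell\nu)$ and a conditional covariance within $O(\nu)$ of $I$ entrywise.

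Average the indicator of the orthant over simultaneous downward shifts of its thresholds by amounts in $[0,\sqrt\nu]$. This gives a $\nu^{-1/2}$-admissible minorant. By \eqref{eq:FK} with $d=1$, applied to the indicator, the averaging lowers the expectation under $g$ by at most $P\sqrt\nu$. By Lemma~\ref{lem:expand} and \eqref{eq:FK}, passing from $g$ to the conditional law changes it by at most $P\sqrt\nu$. So the second factor is at least its value for $g$ minus $P\sqrt\nu$.

For $g$, the first factor has total mass at most $(\Delta\bar\Phi(z_0))^2=\ell^6$ when summed over $m,n$ and integrated over $[z_0,\ell]^2$. Thus the positive part of the density for $g$ minus the density for $y$ has mass at most $P\sqrt\nu$. This proves the claim.

\paragraph{Step 2: Entries of $K$.}
By the claim for a single set, and after clipping, $K_{ii}=\beta^2+O(P\sqrt\nu)$, where $\beta$ is as in \eqref{eq:beta} with $\Delta_2=0$. So $c/\ell\le K_{ii}\le C/\ell$.

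For $i\ne j$, replace $B_i,B_j$ by $T=B_i\setminus B_j$ and $T'=B_j\setminus B_i$. This changes nothing if $B_i\cap B_j=\varnothing$. Otherwise it changes $K_{ij}$ by $O(P\eta)$, by Lemma~\ref{lem:trim} and clipping. Let $\PP_\lambda$ be the law obtained by multiplying the covariances between $T$ and $T'$ by $\lambda\in[0,1]$. By Gaussian interpolation, the conditional covariance given $y_0=x$ equals
\[
\int_0^1\sum_{m\in T,\,n\in T'}H_{mn}\,\PP_\lambda\big(y_m=M_T(y)>-vx,\ y_n=M_{T'}(y)>-vx\big)\,d\lambda .
\]
The claim applies to each $\PP_\lambda$. For $g$, the maximizing indices are uniform and independent of each other and of the maxima. Since $S$ is symmetric, we obtain
\begin{equation}\label{eq:K}
|K_{ij}|\le|(SHS)_{ij}|+P\sqrt\nu\max_{B_i\times B_j}|H|+P\eta\,\one\{B_i\cap B_j\ne\varnothing\}.
\end{equation}

\paragraph{Step 3: Rows of $K$.}
The matrix $S-\one\one^\top/D$ has operator norm at most $\eta$ for the $2$-norm and at most $2$ for the $\infty$-norm. By the Riesz--Thorin theorem, its operator norm for the $q$-norm is at most $2\eta^{2/q}$. The rows of $H$ sum to $-1$, and the rows of $SHS$ are averages of rows of $HS$. So they have $q$-norm at most $2\eta^{2/q}\nu+D^{1/q-1}$. Next,
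\[
\sum_j\max_{B_i\times B_j}|H|^q\le\sum_j\sum_{m\in B_i}\sum_{n\in B_j}|H_{mn}|^q\le\Delta^2\nu^q,
\]
and at most $\Delta^2$ nodes $j$ have $B_i\cap B_j\ne\varnothing$. Since $\Delta^{2/q}=\nu^{-1/4}$, \eqref{eq:K} shows that the off-diagonal part of a row of $K$ has $q$-norm at most
\[
2\eta^{2/q}\nu+D^{1/q-1}+P\nu^{5/4}\le\nu/\ell^2
\]
for $\Delta\ge\Delta_0(\alpha)$. By H\"older's inequality, $|\bar K|D^{1/q}\le2\nu/\ell^2$. So the diagonal entries of $K-\bar K\one\one^\top$ lie between $c/\ell$ and $C/\ell$, and the off-diagonal part of each row has $q$-norm at most $3\nu/\ell^2$. The first fact gives $\delta>0$ and \eqref{eq:shrink}. Together they give $\|H'\|_q\le C\nu/\ell\le\nu$. \qed

\section{Proofs of the Comparisons and Examples}
\begin{proof}[Proof of Corollary~\ref{cor:rank}]
By the proof of Theorem~\ref{thm:main}, with the stated probability the $\Lambda$-good points of $[-1,1]$ have measure at least $1$. Let $h=x_i^{(L)}-x_j^{(L)}$. At a good point, $h/|h|$ has speed at least $\Lambda/2$. If $h$ vanishes somewhere on a linear piece, this speed is zero on the rest of the piece, so the piece has no good interior point. On any other piece, $h/|h|$ traces a great-circle arc of some length $a<\pi$, and $\langle w,h\rangle$ changes sign there with probability $a/\pi$. So the expected number of sign changes is at least $\Lambda/(2\pi)\ge(c\ell)^{L/2}$.
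\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:er}]
Let $s=\lceil3/\alpha\rceil$ and $\eta_1=(\log D)^{-Cs}$, with $C$ from Theorem~\ref{thm:main}. All statements below hold with probability tending to $1$. If $p\ge\eta_1^2$, Chernoff's inequality and a union bound give (Q2) with $\eta=\eta_1^{40}$.

Let $p<\eta_1^2$. By Chernoff's inequality, $\#B_i=(1+O(D^{-\alpha/3}))pD$ and $\#(B_i\cap B_j)\le2p^2D+\log^2D=o(\eta_1pD)$ for all $i\ne j$. By the matrix Bernstein inequality, $I+A$ is within $O(\sqrt{pD\log D})$ of $p\one\one^\top$ in operator norm. So the second singular value of $\hat A$ is at most $D^{-\alpha/3}$. In the $1$-norm, each row of $S^s$ is therefore within $2\sqrt D\,D^{-\alpha s/3}\le2D^{-1/2}$ of the stationary distribution, which is within $O(D^{-\alpha/3})$ of the uniform one. Hence (Q1) holds with $\eta=\eta_1$ and $\Delta=\lfloor(1-\eta_1/4)pD\rfloor$. In both cases $\Delta^{-1/3}\le\eta\le(\log\Delta)^{-Cs}$ for large $D$.
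\end{proof}

\end{document}
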